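\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\rel}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\transp}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\X}{\bm X}
\newcommand{\Z}{\bm Z}
\newcommand{\e}{\bm e}
\newcommand{\bxi}{\bm\xi}
\newcommand{\om}{\bm\omega}
\newcommand{\brho}{\bm\rho}
\newcommand{\bmu}{\bm\mu}
\newcommand{\ga}{\bm\gamma}
\newcommand{\ze}{\bm\zeta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
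\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Complexity of Iterated Relaxations for Linear Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertex-cover-based relaxation of Del Pia, Linderoth, and Zhu convexifies a linear program with $n$ complementarity variables in at most $n$ rounds, and $k$ rounds can be computed in time $N^{O(k)}$ on an input of length $N$. We determine the complexity of this hierarchy. Computing the number of rounds that an instance needs is EXPTIME-complete, and approximating it within a factor $n^{1-\eps}$ is EXPTIME-hard. Optimization over the $k$-th relaxation is EXPTIME-complete, and for fixed $k$ every algorithm needs time $N^{\Omega(k)}$. The bounds for optimization hold even for a single SOS1 constraint, where the problem being relaxed is solvable in polynomial time. We also prove that the Balas--Ceria--Cornu\'ejols and Lov\'asz--Schrijver ranks of a polytope in the unit cube are EXPTIME-hard to approximate within $n^{1/2-\eps}$, and that level $k$ of these hierarchies and of the Sherali--Adams hierarchy needs time $N^{\Omega(k)}$. None of the results uses a complexity assumption.
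\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{linear program with complementarity constraints} (LPCC) is a problem of the form
\begin{align}
\label{LPCC}
\tag{LPCC}
\begin{split}
\text{maximize} \quad & \bm c^\transp \x + \bm f^\transp \y\\
\text{subject to} \quad & (\x,\y)\in P,\\
& y_i \cdot y_j = 0 \quad \forall \{i,j\} \in E.
\end{split}
\end{align}
Here $P\subseteq\R^p\times[0,1]^n$ is a polytope given by rational inequalities, and the simple graph $G=([n],E)$ is called the \emph{conflict graph}. We write $P^\perp$ for the feasible set. Two cases are basic. If $G$ is complete, the conditions form one special ordered set of type~1 (SOS1), and \eqref{LPCC} reduces to $n$ linear programs. If $G$ is 1-regular, they form independent pairs, as in optimality conditions and in mixed 0/1 programs.

Del Pia, Linderoth, and Zhu \cite{DLZ} gave a convexification procedure for every conflict graph. It starts from a \emph{feasible cover partition} $\T$, which is a partition of a vertex cover of $G$ into sets $T$ whose nodes all have the same neighborhood $\delta(T)$. Let $H_T$ and $\bar H_T$ be the subspaces in which $\y$ vanishes on $T$ and on $\delta(T)$, respectively. One round replaces $P$ by
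\[
\rel(P):=\bigcap_{T\in\T}\conv\big((P\cap H_T)\cup(P\cap\bar H_T)\big).
\]
After $|\T|$ rounds the result is $\conv(P^\perp)$. The least $k$ with $\rel^k(P)=\conv(P^\perp)$ is the \emph{cover-partition rank}, and the bound $|\T|$ on this rank guides the choice of $\T$ in \cite{DLZ}. For 1-regular graphs, $\rel(P)$ is the first-level ERLT relaxation of Nguyen, Richard, and Tawarmalani \cite{NRT}. For mixed 0/1 programs it is the lift-and-project closure of Balas, Ceria, and Cornu\'ejols \cite{BCC}.

Two questions arise for such a hierarchy. Can one tell, even roughly, how many rounds a given instance needs? And can one obtain the bound or the cuts of $k$ rounds substantially faster than by writing down the extended formulation, which has size $N^{O(k)}$? We show that the answer to both is no.

First, the rank is EXPTIME-complete. For $n$ independent pairs it is EXPTIME-hard to distinguish rank at most $n^\eps$ from rank above $n^{1-\eps}$, even if all the stable set and boolean quadric cuts of \cite{DLZ} are added in every round (Theorem~\ref{th:rank}). Since $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time estimate of the rank is much better than $|\T|$ in the worst case. Second, membership in $\rel^k(P)$ and optimization over it are EXPTIME-complete and require time $N^{\Omega(k)}$, already for the big-M formulation of a single disjunction (Theorem~\ref{th:sos1}). There the relaxation is provably harder than the problem it relaxes, and it can have doubly exponentially many facets (Theorem~\ref{th:facets}). Third, the hardness of the rank and the time bound $N^{\Omega(k)}$ extend to the linear and semidefinite operators of Lov\'asz and Schrijver \cite{LS} for pure 0/1 programs. The time bound also holds for the hierarchy of Sherali and Adams \cite{SA} (Theorem~\ref{th:fixed}).

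Sequential convexification goes back to Balas \cite{Balas} and, for complementarity constraints, to Jeroslow \cite{Jeroslow}. Bonami \cite{Bonami} studied how to optimize over the first closure in practice. The literature on lift-and-project ranks has mainly bounded the rank of specific polytopes, see Cook and Dash \cite{CD}, Goemans and Tun\c cel \cite{GT}, and Au and Tun\c cel \cite{AT}. For Chv\'atal--Gomory and split cuts, separation over the first closure is already NP-hard \cite{Eisenbrand,CL}, whereas one round of $\rel$ is a linear program of polynomial size. Exponential lower bounds are known on the size of extended formulations \cite{FMPTW,KL} and of Lov\'asz--Schrijver proofs \cite{Sheshadri}, but these do not constrain arbitrary algorithms. We are not aware of an earlier determination of the complexity of any of the ranks above.

The closest result is due to Berkholz \cite{Berkholz}. He proved that resolution width is EXPTIME-complete and that deciding width $k$ requires time $N^{\Omega(k)}$ unconditionally. Width corresponds to a game that can last for exponentially many rounds. When no variable may be queried twice, the problem becomes PSPACE-complete \cite{Berkholz}, and resolution depth is PSPACE-complete as well \cite{Chan}. Sequential convexification has at most $n$ rounds, so this analogy suggests PSPACE. The additional complexity comes from the points of $\rel^k(P)$, whose coordinates can carry exponentially many bits.

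In Section~\ref{sec:nested} we record the upper bounds and set up the auxiliary problem from which we reduce. Section~\ref{sec:sos1} treats complete conflict graphs, and Section~\ref{sec:rank} treats 1-regular conflict graphs and 0/1 programs. Section~\ref{sec:conclusion} discusses the limits of the results.

\textit{Notation.}
We use bold letters for vectors, $\one$ for the all-ones vector, $\one_I$ for the incidence vector of $I$, and $\e_i$ for a unit vector. We put $\y(I):=\sum_{i\in I}y_i$. For a relation $R$, we let $R^{-1}(K):=\{\bxi\mid(\bxi,\bxi')\in R\text{ for some }\bxi'\in K\}$, and $R^j$ is the $j$-fold composition of $R$. The input length is $N$. A problem with parameter $k$ \emph{requires time} $N^{\Omega(k)}$ if there is $c_0>0$ such that, for every sufficiently large fixed $k$, no deterministic multitape Turing machine solves it in time $O(N^{c_0k})$. This property is preserved by reductions that keep $k$ and run in time $f(k)N^{O(1)}$.

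\section{Upper bounds and nested systems}
\label{sec:nested}

The operator $\rel$ is monotone, and $Q^\perp\subseteq\rel(Q)\subseteq Q$ for every polytope $Q\subseteq\R^p\times[0,1]^n$. We also use Theorem~2 of \cite{DLZ}, which states that for distinct $T_1,\dots,T_j\in\T$,
\begin{equation}
\label{eq:seq}
\rel^j(Q)\subseteq\conv\Big(Q\cap\bigcap_{i=1}^j(H_{T_i}\cup\bar H_{T_i})\Big).
\end{equation}

\begin{observation}
\label{obs:upper}
For $k\ge1$, membership in $\rel^k(P)$ and linear optimization over it can be solved in time $N^{O(k)}$. When $k$ is part of the input, these problems and the problem of deciding whether the rank is at most $k$ are in EXPTIME.
\end{observation}

\begin{proof}
Balas' formulation \cite{Balas} describes $\rel(Q)$ by $2|\T|$ homogenized copies of an extended formulation of $Q$. Hence $\rel^k(P)$ is the projection of a linear system of size $N^{O(k)}$, and we may assume $k\le n$. The vertices of $\conv(P^\perp)$ are the vertices of $P$ that lie in $P^\perp$, so an inequality description of it can be computed in time $2^{N^{O(1)}}$. One linear program per inequality then tests whether $\rel^k(P)\subseteq\conv(P^\perp)$.
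\end{proof}

All our lower bounds start from the following problem, which is the usual feasibility recursion of multistage linear programming.

\begin{definition}
A \emph{nested system} of depth $k$, degree $b\ge2$ and dimension $d$ consists of polytopes $R_{t,i}\subseteq[0,1]^d\times[0,1]^d$ for $t\in[k]$ and $i\in[b]$, each given by rational inequalities that include the bounds. Let
\[
K_k:=[0,1]^d,\qquad K_{t-1}:=\bigcap_{i\in[b]}R_{t,i}^{-1}(K_t)\quad\forall t\in[k].
\]
The system \emph{defines} $K_0$. The problem \textsc{Nested} asks whether a given rational point $\bxi^*\in[0,1]^d$ lies in $K_0$.
\end{definition}

In constructions we let the dimension vary with the level, and pad with free coordinates at the end. Suppose that $K$ is defined at depth $k$ and that $S_1,\dots,S_b$ are explicit polytopes in a unit cube. Adding a level on top defines $\bigcap_iS_i^{-1}(K)$ at depth $k+1$. In particular, an explicit polytope is defined at depth one, and the depth can always be increased by using the identity relation. The next lemma is Savitch's recursion \cite{Savitch}.

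\begin{lemma}
\label{lem:power}
If a relation $R\subseteq[0,1]^a\times[0,1]^a$ is defined at depth $k$ and degree $b$, then $R^{b^m}$ is defined at depth $k+2m$. The new levels have dimension at most $(b+1)a$.
\end{lemma}

\begin{proof}
One level defines the set of $(\bxi_0,\dots,\bxi_b)$ with $(\bxi_{i-1},\bxi_i)\in R$ for all $i\in[b]$. A second level defines its projection onto $(\bxi_0,\bxi_b)$, which is $R^b$. Repeat this $m$ times.
\end{proof}

We store a number $s\in[0,1]$ as the point $\ga(s):=(1,s,s-s^2)$. The coordinates of $\ga$ span the polynomials of degree at most two. So for each affine map $\phi:\R\to\R$ there is a linear map $L_\phi$ with $L_\phi\ga(s)=\ga(\phi(s))$ for all $s$. Let
\[
C_J:=\conv\big(\{\bm0\}\cup\{\ga(j/2^J)\mid j=0,\dots,2^J\}\big),\qquad
\Pi_J:=\{(s,g)\mid(1,s,g)\in C_J\}.
\]
We generate these sets by reflections, following Ben-Tal and Nemirovski \cite{BN} and Kaibel and Pashkovich \cite{KP}.

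\begin{lemma}
\label{lem:parabola}
For $J=b^m$, the polygon $\Pi_J$ and every fixed Cartesian power of $C_J$ are defined at depth $2m+2$, degree $b$ and dimension $O(b)$.
\end{lemma}

\begin{proof}
Let $F$ relate $(\lambda,s,g)\in[0,1]^3$ to $(\lambda',s',g')\in[0,1]^3$ if
\[
\lambda'=\lambda,\qquad g'=(s+g)/4,\qquad s/2\le s'\le\lambda-s/2.
\]
A point of $C_j$ is related exactly to the points of the segment between its images under $L_{s\mapsto s/2}$ and $L_{s\mapsto1-s/2}$. Both images lie in $C_{j+1}$, and every generator of $C_{j+1}$ is such an image. By convexity, the image of $C_j$ under $F$ is $C_{j+1}$. By Lemma~\ref{lem:power}, $F^J$ is defined at depth $2m+1$. One more level restricts its first argument to the triangle $C_0$ and reads off $C_J$ or $\Pi_J$ from the second. For a Cartesian power, apply $F$ to all factors in parallel.
\end{proof}

Next we encode the tape of a Turing machine by two numbers, in the manner of Siegelmann and Sontag \cite{SS}. Strict concavity of $s-s^2$ lets a convex relation carry out a step of the machine exactly.

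\begin{proposition}
\label{prop:nested}
\textsc{Nested} is EXPTIME-hard, and for depth $k$ it requires time $N^{\Omega(k)}$.
\end{proposition}

\begin{proof}
Fix a deterministic one-tape machine with state set $\Sigma$ and alphabet $\Gamma=\{0,\dots,2^{c-1}-1\}$, where $0$ is the blank. We assume that the machine moves in every step and never leaves its accepting state. Let $b\ge2c$ and let $w$ be an input with $|w|\le b^m$. We construct an instance of depth $4m+6$ whose answer is yes if and only if $w$ is accepted within $b^m$ steps.

Split the tape into two halves, both read outward from the head, with the scanned cell in the right half. Encode a half $a_1a_2\cdots$ by $\sum_j2a_j2^{-cj}\in[0,1]$. Prepending a symbol $a$ acts by $\phi_a(s):=(2a+s)/2^c$, and the intervals $\phi_a([0,1])$ are pairwise disjoint. Prepending a word $u$ acts by a composition $\phi_u$ of these maps, and we write $L_u$ for $L_{\phi_u}$. The \emph{code} of a configuration with state $\sigma$ and halves $s,s'$ is $(\e_\sigma,\ga(s),\ga(s'))$.

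For $\tau=(\sigma,a,a')\in\Sigma\times\Gamma^2$, a step from state $\sigma$ with leading symbols $a,a'$ enters a state $\sigma_\tau$ and replaces $a,a'$ by words $u_\tau,u'_\tau$ of length at most two. Put $J:=b^{m+1}$. Let $S$ consist of the pairs $(\bxi,\bxi')$ in the unit cube of the form
\[
\bxi=\sum_\tau\big(\lambda_\tau\e_\sigma,\ L_a\bm p_\tau,\ L_{a'}\bm p'_\tau\big),\qquad
\bxi'=\sum_\tau\big(\lambda_\tau\e_{\sigma_\tau},\ L_{u_\tau}\bm p_\tau,\ L_{u'_\tau}\bm p'_\tau\big),
\]
where $\bm p_\tau,\bm p'_\tau\in C_J$ both have first coordinate $\lambda_\tau$. By Lemma~\ref{lem:parabola}, $S$ is defined at depth $2m+5$.

Suppose that $\bxi$ is a code with left half $s$ and that $(\bxi,\bxi')\in S$. The equation $\ga(s)=\sum_\tau L_a\bm p_\tau$ writes $\ga(s)$ as a convex combination of points $\ga(\phi_a(\tilde s))$ with $\tilde s\in[0,1]$. By strict concavity, each point with positive weight has $\phi_a(\tilde s)=s$. Thus $\lambda_\tau>0$ implies that $a$ is the leading symbol of the left half and that $\bm p_\tau=\lambda_\tau\ga(\phi_a^{-1}(s))$. The same holds for the right half, and $\sigma$ must be the current state. Hence a single $\tau$ has positive weight, and $\bxi'$ is the code of the next configuration.

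Conversely, during the first $b^m$ steps, each half without its leading symbol is blank beyond position $2b^m$. It is therefore encoded by a multiple of $2^{-J}$, so consecutive codes of the computation are related by $S$.

Let $K_0$ be the set of points that $S^{b^m}$ relates to a point whose coordinate for the accepting state is one. It is defined at depth $4m+6$, and it contains the code $\bxi^*$ of the initial configuration if and only if $w$ is accepted within $b^m$ steps. The construction takes time $O((b+m+|w|)^{c_1})$, where the exponent $c_1$ does not depend on the machine.

Taking $b=2c$ and $m$ polynomial in $|w|$ gives EXPTIME-hardness. For fixed $k$, let $j:=\lfloor(k-18)/8\rfloor$. By the time hierarchy theorem \cite{HS}, some language is decidable in multitape time $O(|w|^{j+1})$ but not $O(|w|^j)$. A one-tape machine decides it in $|w|^{2j+3}$ steps for all long $w$. With $b=|w|$ and $m=2j+3$ the depth is at most $k$. So for $j\ge c_1$, instances of depth $k$ cannot be solved in time $O(N^{j/c_1})$.
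\end{proof}

\section{Relaxations for a complete conflict graph}
\label{sec:sos1}

In this section $G$ is complete and $\T=\{\{1\},\dots,\{n\}\}$. (Adding a node whose variable is fixed to zero turns $[n]$ into a minimum vertex cover and changes nothing else.) We show that, for the big-M formulation of a union of polytopes, $\rel^k$ describes an online game. In this game the adversary may name nodes in any order, so we introduce tokens that make it follow the levels of a nested system.

\subsection{An online game}

Fix a nested system. An \emph{item} of level $t$ is a pair $v=(t,i)\in[k]\times[b]$. The nodes of $G$ are the $kb$ items and $k$ \emph{dummies}, so $n=k(b+1)$. A \emph{state} $\om\in\R^p$ consists of blocks $\brho_0,\dots,\brho_k\in\R^{2d}$, one \emph{token} $\theta_v\in\R$ for each item, and a last coordinate $\omega_p$ that no move will change. For $\bxi\in[0,1]^d$ put $\hat\bxi:=(\bxi,\one-\bxi)$. Note that $\hat\bxi\ge\hat\bxi'$ implies $\bxi=\bxi'$.

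A move is a vector that is added to the state. The item $v=(t,i)$ has two kinds of moves.
\begin{itemize}
\item The \emph{regular move} for a pair $(\bxi,\bxi')\in R_{t,i}$ subtracts $\hat\bxi$ from $\brho_{t-1}$ and adds $\hat\bxi'$ to $\brho_t$. It adds one to each token of level $t$ other than $\theta_v$, and subtracts one from each token of level $t+1$.
\item The \emph{skip} subtracts one from $\theta_v$ and adds one to every other token.
\end{itemize}
Let $\M_v\subseteq[-1,1]^p$ be the convex hull of these moves, and let $\M_v:=\{\bm0\}$ for a dummy. In a point of $\M_v$, the weight of the skip is the negative of the $\theta_v$-coordinate. Homogenizing the description of $R_{t,i}$ therefore gives an inequality description of $\M_v$ in polynomial time.

The game has $k$ rounds. In each round the adversary names a node $v$ not named before, and the player adds an element of $\M_v$ to the state. An initial state is \emph{winning} if the player can guarantee that the final state is nonnegative. The adversary can complete any play with dummies, so a winning strategy keeps the state nonnegative throughout.

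Let $\om(\bxi)$ be the state in which $\brho_0=\hat\bxi$, the tokens of levels $2,\dots,k$ are one, and all other coordinates are zero.

\begin{lemma}
\label{lem:game}
For $\bxi\in[0,1]^d$, the state $\om(\bxi)$ is winning if and only if $\bxi\in K_0$.
\end{lemma}

\begin{proof}
Call a position \emph{regular with level $t$ and content $\bxi$} if the following hold. The items named so far are one from each of the levels $1,\dots,t$. The state is nonnegative, $\brho_t=\hat\bxi$, and the other blocks vanish. The tokens of level $t+1$ are zero, and those of all other unnamed items are one. The initial position is regular with level zero. From a regular position, a regular move for $(\bxi,\bxi')\in R_{t+1,i}$ leads to a regular position with level $t+1$ and content $\bxi'$.

Suppose that the initial content is in $K_0$. The player maintains a regular position with content in $K_t$ as long as the adversary names dummies or items of level $t+1$. This is possible by the definition of $K_t$. Any other unnamed item has token one, and the player skips it. Afterwards all unnamed items have token at least one, so the player can skip every further item. The state remains nonnegative.

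Conversely, we show by backward induction on $t$ that a regular position of level $t$, reached after $t$ rounds of a winning strategy, has content $\bxi\in K_t$. This is clear for $t=k$. Otherwise let the adversary name $v=(t+1,i)$. Since $\theta_v=0$, the answer puts no weight on the skip, so it is the regular move for some $(\tilde\bxi,\bxi')\in R_{t+1,i}$. Nonnegativity of $\brho_t$ forces $\tilde\bxi=\bxi$, and $\bxi'\in K_{t+1}$ by induction. As $i$ was arbitrary, $\bxi\in K_t$.
\end{proof}

\subsection{The big-M formulation of one disjunction}

Let $Q_v:=\one-\M_v\subseteq[0,2]^p$, and write $Q_v=\{\x\mid A^v\x\le\bm g^v\}$. Choose $M\ge0$ with $A^v\x-\bm g^v\le(M/2)\one$ on $[0,2]^p$ for all $v$, and define
\begin{equation}
\label{eq:bigM}
P:=\big\{(\x,\y)\in[0,2]^p\times[0,1]^n\mid\y([n])=1,\ A^v\x\le\bm g^v+M(1-y_v)\one\ \ \forall v\big\}.
\end{equation}
Then $P\cap\bar H_{\{v\}}=Q_v\times\{\e_v\}$, and $P^\perp$ is the union of these $n$ polytopes.

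\begin{lemma}
\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(i)] If $\om\le\one$ is winning, then $\frac1n(\om+k\one,\one)\in\rel^k(P)$.
\item[(ii)] If $(\x,\y)\in\rel^k(P)$ and $\eps:=\min_vy_v>0$, then $\x/\eps-k\one$ is winning.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that a winning strategy reaches the state $\om'$ after the nodes in $I$ have been named, and let $j:=|I|$. We show by backward induction on $j$ that
\[
\z(I,\om'):=\frac1{n-j}\big(\om'+(k-j)\one,\ \one_{[n]\setminus I}\big)\in\rel^{k-j}(P).
\]
For $j=k$ we have $\bm0\le\om'\le(k+1)\one$ and $n-k\ge2k$. So the $\x$-part lies in $[0,1]^p$ and every $y_v$ is at most $1/2$, and the point is in $P$. For $j<k$ and $v\notin I$, let $\bmu\in\M_v$ be the answer to $v$. Then
\[
\z(I,\om')=\frac1{n-j}(\one-\bmu,\e_v)+\frac{n-j-1}{n-j}\,\z(I\cup\{v\},\om'+\bmu).
\]
The first point on the right is in $P^\perp\cap\bar H_{\{v\}}$, and the second is in $\rel^{k-j-1}(P)\cap H_{\{v\}}$. This is the required decomposition for $v\notin I$. It also shows that $\z(I,\om')\in\rel^{k-j-1}(P)$, which suffices for $v\in I$ because then $\z(I,\om')\in H_{\{v\}}$.

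(ii) The player will answer each node $v$ by $\one-\bm q_v$ for some $\bm q_v\in Q_v$. With $I$ the set of named nodes, the player maintains
\[
(\x,\y)-\sum_{v\in I}y_v(\bm q_v,\e_v)\ \in\ \y([n]\setminus I)\cdot\rel^{k-|I|}(P).
\]
When $v$ is named, the disjunction for $\{v\}$ splits the left side into a multiple of a point $(\bm q_v,\e_v)$ with $\bm q_v\in Q_v$ and a multiple of a point of $\rel^{k-|I|-1}(P)\cap H_{\{v\}}$. The first multiplier must be $y_v$, so the invariant is preserved. At the end, $\x\ge\sum_{v\in I}y_v\bm q_v\ge\eps\sum_{v\in I}\bm q_v$. This says that the final state is nonnegative.
\end{proof}

Lemmas~\ref{lem:game} and~\ref{lem:closure} give, for every $\bxi\in[0,1]^d$,
\begin{equation}
\label{eq:section}
\bxi\in K_0\iff\tfrac1n\big(\om(\bxi)+k\one,\ \one\big)\in\rel^k(P).
\end{equation}

\begin{theorem}
\label{th:sos1}
For complete conflict graphs, each of the following problems is EXPTIME-complete and requires time $N^{\Omega(k)}$:
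\begin{enumerate}
\item[(a)] deciding whether a given point lies in $\rel^k(P)$;
\item[(b)] deciding whether the maximum of a given linear function over $\rel^k(P)$ is at least a given number.
\end{enumerate}
\end{theorem}

\begin{proof}
Both problems are in EXPTIME by Observation~\ref{obs:upper}. The lower bounds for (a) follow from \eqref{eq:section} and Proposition~\ref{prop:nested}.

For (b), add the equation $\bxi=\bxi^*$ to each $R_{1,i}$, which does not affect whether $\bxi^*\in K_0$. Put $\om^*:=\om(\bxi^*)$. Let $\Delta(\om)$ be the sum of the coordinates of $\brho_1,\dots,\brho_k$ and of the tokens of level one. Thus $\Delta(\om^*)=0$.

We claim that every winning state satisfies $\om\ge\om^*-\Delta(\om)\one$. We know that $\om\ge\bm0$, so only $\brho_0$ and the tokens of levels $2,\dots,k$ need attention. Let the adversary begin with $v=(t,i)$, and let $\lambda$ be the weight of the skip in the answer. Then $\theta_v\ge\lambda$ and $\brho_{t-1}\ge(1-\lambda)\hat\bxi$ for some $\bxi\in[0,1]^d$, where we may take $\bxi=\bxi^*$ if $t=1$. For $t\ge2$ this gives $\theta_v\ge1-\Delta(\om)$. For $t=1$ it gives $\brho_0\ge\hat\bxi^*-\Delta(\om)\one$. This proves the claim.

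Consequently the linear function $\psi(\om):=\one^\transp\om+(p+1)\Delta(\om)$ satisfies $\psi(\om)\ge\psi(\om^*)+\Delta(\om)$ on winning states. A winning state with $\psi(\om)=\psi(\om^*)$ has $\Delta(\om)=0$, hence $\om\ge\om^*$, and hence $\om=\om^*$.

Let $C:=\psi(\om^*+k\one)>0$. Take $(\x,\y)\in\rel^k(P)$ and put $\eps:=\min_vy_v\le1/n$. Then $\psi(\x)\ge\eps C$. This follows from Lemma~\ref{lem:closure}(ii) if $\eps>0$, and from $\x\ge\bm0$ otherwise. Moreover, $x_p=1$ on every $Q_v$, so \eqref{eq:seq} gives $x_p\ge\y(I)$ for every set $I$ of $k$ nodes. Averaging over the sets that avoid a fixed node with $y_v=\eps$ yields $x_p\ge k(1-\eps)/(n-1)$. Therefore
\[
\psi(\x)+\frac{2C(n-1)}k\,x_p\ \ge\ C(2-\eps)\ \ge\ C\Big(2-\frac1n\Big).
\]
If equality holds throughout, then $\eps=1/n$ and the winning state $n\x-k\one$ equals $\om^*$, so $\bxi^*\in K_0$. Conversely, if $\bxi^*\in K_0$, the point in \eqref{eq:section} attains equality. Maximizing the negative of the left side thus decides \textsc{Nested}.
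\end{proof}

The convex hull of the feasible set of \eqref{eq:bigM} has an extended formulation of polynomial size. It has at most singly exponentially many facets, and they have polynomial encoding length. The intermediate relaxations can be much more complicated.

\begin{theorem}
\label{th:facets}
Let $b\ge2$, let $k\ge4$ be even, and put $J:=b^{k/2-1}$. There is an instance of length polynomial in $k$ and $b$, with a complete conflict graph on $k(b+1)$ nodes, for which $\rel^k(P)$ has at least $2^J$ facets. Every rational description of $\rel^k(P)$ in the original variables contains an inequality of encoding length $\Omega(J)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:bigM} to the nested system for $\Pi_J$ from Lemma~\ref{lem:parabola}. Substitute the point in \eqref{eq:section}, with $\bxi=(s,g,0,\dots,0)$, into a description of $\rel^k(P)$. The resulting system describes $\Pi_J$ within $[0,1]^2$, and its equations are trivial because $\Pi_J$ is two-dimensional. Each of the $2^J$ upper edges of $\Pi_J$ meets the interior of the square, so each needs its own inequality. One of these is a positive multiple of $g\le(1-2^{-J})s$. Each of $s$ and $g$ enters two coordinates of the point in \eqref{eq:section}, with coefficients $\pm1/n$. Hence $1-2^{-J}$ is a quotient of two differences of coefficients of one original inequality, which must have length $\Omega(J)$.
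\end{proof}

\section{Relaxations for a 1-regular conflict graph}
\label{sec:rank}

We now work with polytopes $P\subseteq\R^p\times[0,1]^n$ in variables $(\x,\z)$, where $\z$ is to be binary. Setting $\y=(\z,\one-\z)$ gives an LPCC with the $n$ conflicts $\{l,n+l\}$. Every feasible cover partition yields the same operator $\rel$, whose disjunctions are $z_l\in\{0,1\}$.

We consider three stronger operators. The first adds the cuts of \cite{DLZ}. The extended formulation of $\rel(Q)$ writes, for each $T\in\T$,
\[
(\x,\y)=(\bm u_T,\bm v_T)+(\bar{\bm u}_T,\bar{\bm v}_T),\quad
(\bm u_T,\bm v_T)\in q_T(Q\cap\bar H_T),\quad
(\bar{\bm u}_T,\bar{\bm v}_T)\in\bar q_T(Q\cap H_T),
\]
where $q_T,\bar q_T\ge0$, $q_T+\bar q_T=1$, and $0\cdot\emptyset=\{\bm0\}$. Let $\mathcal S_\T$ be the set of $(\y,\bm q,\bar{\bm q},\bm v,\bar{\bm v})$ with $\bm0\le\y\le\one$ and $q_T,\bar q_T$ as above, such that $\bm v_T=q_T\y$ vanishes on $\delta(T)$ and $\bar{\bm v}_T=\bar q_T\y$ vanishes on $T$. We obtain $\rel_+(Q)$ by adding all inequalities valid for $\conv(\mathcal S_\T)$ before projecting. These include the stable set cuts and the boolean quadric cuts of \cite{DLZ}.

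The other two are the operators of Lov\'asz and Schrijver \cite{LS}, for $p=0$. A point $\z$ is in $\LS(Q)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup[n]$, such that $Y\e_0=\operatorname{diag}(Y)=(1,\z)$ and all vectors $Y\e_l$ and $Y(\e_0-\e_l)$ lie in the cone generated by $\{1\}\times Q$. For $\LS_+(Q)$, the matrix must also be positive semidefinite. We have $\rel_+(Q)\subseteq\rel(Q)$ and $\LS_+(Q)\subseteq\LS(Q)\subseteq\rel(Q)$. The rank with respect to each operator is defined as for $\rel$.

\subsection{Guards, binary encodings and random points}

Let $g$ be a partial 0/1 assignment to $\z$. Let $\Delta_g(\z)$ be the $\ell_1$-distance of the assigned coordinates from their values in $g$, which is affine on the cube. To impose a linear system on bounded variables $\x$ \emph{under the guard} $g$ means to add $M\Delta_g(\z)$ to each right-hand side. We choose $M$ so that the inequalities follow from the bounds on $\x$ whenever $\Delta_g(\z)\ge1/9$.

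Fix an integer $r\ge1$ and a scale $\kappa>0$, and let $L:=4r+2$. The \emph{binary encoding} $P^\bin$ of $P$ is the polytope in a unit cube obtained by substituting
\[
x_j=\kappa\,(u_{j,1}+\dots+u_{j,L}-L/2)\qquad\forall j\in[p],
\]
with new binary variables $u_{j,l}$. The substitution is affine and preserves $\z$, so it maps $\rel^t(P^\bin)$ into $\rel^t(P)$ for all $t$. In particular, if $\rel^t(P)$ is empty, so is $\rel^t(P^\bin)$.

To show that a point survives many rounds we use conditional expectations, as in the prover--adversary arguments of \cite{BGHMP}, together with Grigoriev's knapsack moments \cite{Grigoriev}. Let $(\X,\Z)$ be a finitely supported random point with $\Z$ binary and $\|\X\|_\infty\le\eta\kappa$, where $\eta\le1$. Let $\alpha$ assign values to at most $r+1$ of the variables $\z,\bm u$, with $a_j$ ones and $\bar a_j$ zeros among $u_{j,1},\dots,u_{j,L}$. Put $S_j:=L/2+X_j/\kappa$ and $(s)_a:=s(s-1)\cdots(s-a+1)$, and define
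\begin{equation}
\label{eq:weight}
W(\alpha):=\Ex\Big[\,1\{\Z\text{ agrees with }\alpha\}\prod_{j\in[p]}\frac{(S_j)_{a_j}(L-S_j)_{\bar a_j}}{(L)_{a_j+\bar a_j}}\Big].
\end{equation}
The product is positive. Assigning one or zero to a further variable $u_{j,l}$ multiplies it by $\nu_j$ or $1-\nu_j$, respectively, where
\[
L_j:=L-a_j-\bar a_j,\qquad \nu_j:=(S_j-a_j)/L_j.
\]
Hence $W$ is nonnegative and \emph{additive}: the weights of the two extensions of $\alpha$ to a further variable sum to $W(\alpha)$.

Now let $|\alpha|\le r$ and $W(\alpha)>0$. Let $\Ex_\alpha$ be the expectation after reweighting by the integrand of \eqref{eq:weight}. If $\alpha$ assigns only variables of $\z$, this is the ordinary conditional expectation. Let $\ze_\alpha$ be the vector with entry $W(\alpha,l\mapsto1)/W(\alpha)$ for each binary variable $l$ of $P^\bin$, where contradictory assignments have weight zero. A \emph{child} of $\alpha$ is an extension of $\alpha$ by at most one variable that has positive weight.

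\begin{lemma}
\label{lem:protect}
Let $|\alpha|\le r$ and $W(\alpha)>0$.
\begin{enumerate}
\item[(i)] Any two values of the product in \eqref{eq:weight} have ratio at most $e^{2\eta}$. If $\Ex_\alpha(\X,\Z)\in P$, then $\ze_\alpha\in P^\bin$.
\item[(ii)] Suppose that $|\alpha|<r$ and that $\alpha$ assigns only variables of $\z$. If $\Ex_{\alpha'}(\X,\Z)\in Q$ for all children $\alpha'$ of this kind, then $\Ex_\alpha(\X,\Z)\in\rel_+(Q)$.
\item[(iii)] If $|\alpha|<r$ and $\ze_{\alpha'}\in Q$ for all children $\alpha'$, then $\ze_\alpha\in\LS_+(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The numerators have at most $r$ factors in total. Each is at least $r+1$ and varies by at most $2\eta$, so the ratio is at most $(1+2\eta/(r+1))^r\le e^{2\eta}$. The entries of $\ze_\alpha$ lie in $[0,1]$. Its $\z$-part is $\Ex_\alpha\Z$, and its entries for $u_{j,1},\dots,u_{j,L}$ sum to $\Ex_\alpha[a_j+L_j\nu_j]=\Ex_\alpha S_j$. So the substitution maps $\ze_\alpha$ to $\Ex_\alpha(\X,\Z)$.

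(ii) Let $\bm V:=(\Z,\one-\Z)$. Every $T\in\T$ is a singleton $\{l\}$. Put $q_T:=\Ex_\alpha V_l$ and $(\bm u_T,\bm v_T):=\Ex_\alpha[V_l\,(\X,\bm V)]$, and define the barred variables with $1-V_l$ in place of $V_l$. By hypothesis this is a point of the extended formulation of $\rel(Q)$. Its part $(\y,\bm q,\bar{\bm q},\bm v,\bar{\bm v})$ is an average of points of $\mathcal S_\T$.

(iii) Let $Y$ have row and column $0$ equal to $(1,\ze_\alpha)$, and let $Y_{ll'}:=W(\alpha,l\mapsto1,l'\mapsto1)/W(\alpha)$. By additivity, each of $Y\e_l$ and $Y(\e_0-\e_l)$ is zero or a positive multiple of $(1,\ze_{\alpha'})$ for a child $\alpha'$. The matrix $Y$ is the $\Ex_\alpha$-average of the corresponding matrices for the individual values of $(\X,\Z)$. For such a matrix, the Schur complement of the entry $Y_{00}$ is block diagonal. Its only nonzero blocks belong to the unassigned variables among $u_{j,1},\dots,u_{j,L}$, for $j\in[p]$. Such a block has diagonal entries $\nu_j(1-\nu_j)\ge0$ and off-diagonal entries
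\[
\nu_j\frac{L_j\nu_j-1}{L_j-1}-\nu_j^2=-\frac{\nu_j(1-\nu_j)}{L_j-1}.
\]
It is diagonally dominant, so $Y$ is positive semidefinite.
\end{proof}

\subsection{Approximating the rank}
\label{sec:gap}

A solution of a nested system is a tree with $b^k$ leaves. We ask for it to be stored in only $r$ registers per level, linked by pointers. Following the pointers takes few rounds, while detecting a shortage of registers takes many. Pointers play a similar role in the work of Atserias and M\"uller \cite{AM} on resolution. The difficulty here is that convex combinations preserve means, so the content of a register cannot simply be chosen when it is first needed. We hide each content behind a random sign, and each pointer behind parities, a standard device in proof complexity.

Fix an instance of \textsc{Nested}, let $r=2^\ell$ with $\ell\ge1$, and take $\kappa=1$. The polytope $P$ is defined as follows.
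\begin{itemize}
\item Each level $t\in[k]$ has $r$ \emph{registers}, named by the strings in $\{0,1\}^\ell$. A register $a$ has a vector $\x_a\in[-1,1]^d$ and a binary \emph{sign} $z_a$. Level zero has one register $o$, with the constants $\x_o=\bxi^*$ and $z_o=0$.
\item A \emph{pointer} is a pair $(a,i)$, where $a$ has level $t-1$ for some $t\in[k]$ and $i\in[b]$. It has $\ell$ triples of binary variables. When these are integral, their $\ell$ parities name a register $a'$ of level $t$.
\item Consider any assignment to the variables of $(a,i)$, naming $a'$, together with any values $z_a=\beta$ and $z_{a'}=\beta'$, where $\beta=0$ if $a=o$. Under this guard we impose
\begin{equation}
\label{eq:link}
\big((-1)^\beta\x_a,\ (-1)^{\beta'}\x_{a'}\big)\in R_{t,i}.
\end{equation}
\item There are $r+1$ further binary variables $\tilde\z$, subject to $\one^\transp\tilde\z\ge1/2$. This is a known example of high rank \cite{CD}.
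\end{itemize}
Each pointer has at most $4r^3$ guards. So $P$ and $P^\bin$ can be constructed in time polynomial in $r$ and the length of the instance.

\begin{lemma}
\label{lem:no}
If $\bxi^*\notin K_0$, then $\rel^{k(3\ell+1)}(P)=\emptyset$.
\end{lemma}

\begin{proof}
Put $h:=3\ell+1$. We prove the following by backward induction on $t<k$. If $a$ has level $t$, then every point of $\rel^{(k-t)h}(P)$ with $z_a=\beta\in\{0,1\}$ satisfies $(-1)^\beta\x_a\in K_t$. The case $t=0$ gives the lemma.

Take such a point and fix $i\in[b]$. Apply \eqref{eq:seq} to the $3\ell$ variables of $(a,i)$. In each resulting point, apply it once more to the sign of the register $a'$ that is named there. Integral coordinates of $\z$ keep their values in these decompositions. We obtain a convex combination of points of $\rel^{(k-t-1)h}(P)$, each of which agrees with a guard and so satisfies \eqref{eq:link} for $R_{t+1,i}$. Each has $(-1)^{\beta'}\x_{a'}\in K_{t+1}$, by induction if $t+1<k$ and by the bounds in $R_{k,i}$ otherwise. So each has $(-1)^\beta\x_a\in R_{t+1,i}^{-1}(K_{t+1})$. This set is convex, so the same holds for the original point. As $i$ was arbitrary, the claim follows.
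\end{proof}

\begin{lemma}
\label{lem:yes}
If $\bxi^*\in K_0$, then the $\rel_+$-rank of $P$ and the $\LS_+$-rank of $P^\bin$ exceed $r$.
\end{lemma}

\begin{proof}
A \emph{labeling} gives each register $a$ of level $t$ a label $\bxi_a\in K_t$, with $\bxi_o=\bxi^*$. It also gives some pointers a \emph{target} on the next level. If $(a,i)$ has the target $a'$ of level $t$, we require $(\bxi_a,\bxi_{a'})\in R_{t,i}$. All $K_t$ are nonempty, so there is a labeling without targets.

A labeling determines a random point, with $\eta=1$, whose registers, pointers and vector $\tilde\Z$ are mutually independent. For $a\ne o$, the sign $Z_a$ is uniform and $\X_a=(-1)^{Z_a}\bxi_a$. A pointer with a target is uniform over the assignments that name the target. A pointer without one is uniform over all assignments. The vector $\tilde\Z$ is uniform on $\{\bm0,\e_1,\dots,\e_{r+1}\}$. The integrand of \eqref{eq:weight} factors over these parts, so they remain independent under $\Ex_\alpha$.

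A \emph{position} consists of a labeling and an assignment $\alpha$ with $|\alpha|\le r$ and $W(\alpha)>0$, such that a pointer has a target exactly when $\alpha$ assigns one of its variables.

First we show that $\Ex_\alpha(\X,\Z)\in P$ for every position. The bounds clearly hold. The mean of $\one^\transp\tilde\Z$ is one or $j/(j+1)$, where $j\ge1$ counts the unassigned variables of $\tilde\z$. Every pointer variable has mean $0$, $1/2$ or $1$. By Lemma~\ref{lem:protect}(i) and $e^2<8$, every unassigned sign has mean in $[1/9,8/9]$. So for each guard $g$, the distance $\Delta_g(\Ex_\alpha\Z)$ is either zero or at least $1/9$, and only the first case needs attention. In that case the variables of the pointer $(a,i)$ have integral means, so it has a target, which is the register $a'$ named by $g$. Both signs are fixed as in $g$. The left side of \eqref{eq:link} is therefore $(\bxi_a,\bxi_{a'})$, which lies in $R_{t,i}$.

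Next let $|\alpha|<r$ and let $\alpha'$ be a child of $\alpha$. We show that the labeling can be changed so as to form a position with $\alpha'$, without changing $\Ex_{\alpha'}(\X,\Z)$ or $\ze_{\alpha'}$. A change is needed only if the new variable belongs to a pointer $(a,i)$ without a target. Let $a$ have level $t-1$. Call a register of level $t$ \emph{fresh} if $\alpha$ assigns neither its sign nor any of its encoding variables, and it is neither the source nor the target of a pointer that has a target. Each variable assigned by $\alpha$ excludes at most one register of level $t$, so a fresh register $a'$ exists. Make $a'$ the target of $(a,i)$. Replace its label by a point $\bxi_{a'}\in K_t$ with $(\bxi_a,\bxi_{a'})\in R_{t,i}$, which exists because $\bxi_a\in K_{t-1}$. The result is a labeling.

The means of $a'$ do not depend on its label: $\X_{a'}$ has mean zero, and all its binary variables have mean $1/2$. In the pointer $(a,i)$ exactly one variable is assigned. Three uniform bits with a prescribed parity are pairwise independent. So this assignment still has positive probability, and the other variables of the pointer still have mean $1/2$. The remaining parts are unaffected by independence.

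Lemma~\ref{lem:protect} and induction on $j$ now show the following for every position with $|\alpha|\le r-j$. We have $\ze_\alpha\in\LS_+^j(P^\bin)$, and if $\alpha$ assigns only variables of $\z$, then $\Ex_\alpha(\X,\Z)\in\rel_+^j(P)$. For $j=r$ and the empty assignment, both points have $\one^\transp\tilde\z=(r+1)/(r+2)$. Every feasible point has $\one^\transp\tilde\z\ge1$, so $r$ rounds do not reach the convex hull.
\end{proof}

\begin{theorem}
\label{th:rank}
Fix $0<\eps<1/4$.
\begin{enumerate}
\item[(a)] For an LPCC whose conflict graph consists of $n$ disjoint edges, it is EXPTIME-hard to distinguish $\rel$-rank at most $n^\eps$ from $\rel_+$-rank greater than $n^{1-\eps}$.
\item[(b)] For a polytope in $[0,1]^n$ with all variables binary, it is EXPTIME-hard to distinguish $\rel$-rank at most $n^\eps$ from $\LS_+$-rank greater than $n^{1/2-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
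Given an instance of \textsc{Nested}, choose the least $\ell\ge1$ for which $r=2^\ell$ satisfies $11kbd\ell\le r^\eps$. Then $r$ is polynomial in $kbd$. The number of binary variables of $P$ is between $r$ and $5kb\ell r\le r^{1+\eps}$. For $P^\bin$ it is between $r$ and $11kbdr^2\le r^{2+\eps}$. If $\bxi^*\notin K_0$, Lemma~\ref{lem:no} bounds the $\rel$-rank of both polytopes by $k(3\ell+1)\le r^\eps\le n^\eps$. Otherwise Lemma~\ref{lem:yes} applies, and $r\ge n^{1-\eps}$ in (a), while $r\ge n^{1/2-\eps}$ in (b). Proposition~\ref{prop:nested} completes the proof.
\end{proof}

The proof of Observation~\ref{obs:upper} also applies to $\LS$, and EXPTIME is closed under complement. We thus obtain the following.

\begin{corollary}
Deciding whether the cover-partition rank, the Balas--Ceria--Cornu\'ejols rank, or the $\LS$-rank is at most a given number is EXPTIME-complete. For the $\LS_+$-rank it is EXPTIME-hard. For every $\eps>0$, no polynomial-time algorithm approximates the cover-partition rank within a factor $|\T|^{1-\eps}$, or any of the other three ranks within a factor $n^{1/2-\eps}$.
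\end{corollary}

\subsection{A fixed number of rounds}

The construction above spends $3\ell+1$ rounds per level, which loses a logarithm in the exponent of the time bound. For fixed $k$ we can afford $2^k$ guards per constraint, and then one round per level is enough.

The argument also covers the hierarchy of Sherali and Adams \cite{SA}. Its level $k$ for a polytope $Q$ consists of the points $\ze_\emptyset$ given by nonnegative additive weights $W$ on assignments of at most $k+1$ variables, such that $W(\emptyset)=1$ and $\ze_\alpha\in Q$ whenever $|\alpha|\le k$ and $W(\alpha)>0$. It is contained in $\LS^k(Q)$, see \cite{Laurent}.

\begin{theorem}
\label{th:fixed}
Deciding whether the $k$-th relaxation is empty requires time $N^{\Omega(k)}$ for each of the following hierarchies: $\rel$ and $\rel_+$ for 1-regular conflict graphs, and $\rel$, $\LS$, $\LS_+$ and Sherali--Adams for pure 0/1 programs.
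\end{theorem}

\begin{proof}
Fix an instance of \textsc{Nested} of depth $k$. Describe
\[
F_{t,i}:=\{((1,\bxi),(1,\bxi'))\mid(\bxi,\bxi')\in R_{t,i}\}
\]
by inequalities $\bm a^\transp\bm w\le a_0$. Let $\tilde R_{t,i}$ be the set of $\bm w\in[-1,1]^{2d+2}$ such that
\[
\sigma\bm a^\transp\bm w\le a_0+2(\|\bm a\|_1+|a_0|)(1-\sigma w_1)
\]
for each of these inequalities and both signs $\sigma=\pm1$. The polytope $\tilde R_{t,i}$ is symmetric about the origin and contains $[-1/2,1/2]^{2d+2}$. Its face $w_1=1$ is $F_{t,i}$.

For each $t\in[k]$, the polytope $P$ has a vector $\x_t\in[-b^k,b^k]^{d+1}$, binary variables $z_{t,1},\dots,z_{t,b}$, and $k-t$ further binary variables, called the \emph{timer} of level $t$. Put $\x_0:=(1,\bxi^*)$. Under each guard that consists of a value $z_{t,i}=\beta$ and any assignment to the whole timer of level $t$, impose
\begin{equation}
\label{eq:timer}
\big(\x_{t-1},\ (-1)^\beta\x_t\big)\in\tilde R_{t,i}.
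\end{equation}
For $P^\bin$ take $r=k$ and $\kappa=8b^{2k}$. Both polytopes can be constructed in time $2^kN^{O(1)}$. By Proposition~\ref{prop:nested}, it suffices to show that each relaxation in the theorem is nonempty if and only if $\bxi^*\in K_0$.

First we prove by backward induction on $t<k$ that a point of $\rel^{k-t}(P)$ with $\x_t=\sigma(1,\bxi)$ and $\sigma=\pm1$ has $\bxi\in K_t$. Fix $i$, and write the point as a convex combination, with positive weights, of points of $\rel^{k-t-1}(P)$ in which $z_{t+1,i}$ is integral. Applying \eqref{eq:seq} to the timer of level $t+1$ shows that each of them satisfies \eqref{eq:timer} for $\tilde R_{t+1,i}$. In each, the first coordinate of $\x_t$ lies in $[-1,1]$, and so it equals $\sigma$. Each therefore has $\x_t=\sigma(1,\tilde\bxi)$ and $\x_{t+1}=\pm(1,\bxi')$ with $(\tilde\bxi,\bxi')\in R_{t+1,i}$. We have $\bxi'\in K_{t+1}$ by induction, or trivially if $t+1=k$. Convexity gives $\bxi\in R_{t+1,i}^{-1}(K_{t+1})$, as required. The case $t=0$ shows that $\rel^k(P)=\emptyset$ if $\bxi^*\notin K_0$, and then all the relaxations are empty.

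Now let $\bxi^*\in K_0$. For the sequences $\pi\in[b]^t$ with $0\le t\le k$, choose $\bxi^\pi\in K_t$ such that $\bxi^\emptyset=\bxi^*$ and $(\bxi^\pi,\bxi^{\pi i})\in R_{t+1,i}$. Let $\Z$ be uniform, and put
\[
\X_t:=\sum_{\pi\in[b]^t}(-1)^{Z_{1,\pi_1}+\dots+Z_{t,\pi_t}}\,(1,\bxi^\pi).
\]
This is a random point with $\eta=1/(8b^k)$. We claim that $\Ex_\alpha(\X,\Z)\in P$ whenever $|\alpha|\le k$.

Compare $\Ex_\alpha$ with the conditional expectation given the $\z$-part of $\alpha$. By Lemma~\ref{lem:protect}(i), the relative density differs from one by at most $e^{2\eta}-1\le4\eta$. So the two expectations differ by at most $1/2$ on each coordinate of $\X$, and unassigned coordinates of $\Z$ have mean in $[1/4,3/4]$. In particular, we only need to check \eqref{eq:timer} for guards contained in $\alpha$. Such a guard has $k-t+1$ variables, so $\alpha$ assigns at most $t-1$ others.

Suppose that these include a variable $z_{j,\pi_j}$ for every $j<t$. Then $\alpha$ assigns nothing else, and the left side of \eqref{eq:timer} has expectation $\pm((1,\bxi^\pi),(1,\bxi^{\pi i}))\in\tilde R_{t,i}$. Otherwise, for some $j<t$, none of $z_{j,1},\dots,z_{j,b}$ is assigned. Then the conditional expectations of $\X_{t-1}$ and $\X_t$ vanish. Their $\Ex_\alpha$-expectations have all coordinates in $[-1/2,1/2]$, and \eqref{eq:timer} holds again. This proves the claim.

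By Lemma~\ref{lem:protect} and induction, $\rel_+^k(P)$ and $\LS_+^k(P^\bin)$ are nonempty. The weights $W$ show the same for level $k$ of the Sherali--Adams hierarchy of $P^\bin$. The remaining relaxations contain one of these.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Writing out the disjunctive formulation is an optimal way to compute $k$ rounds of sequential convexification, up to a constant factor in the exponent. The number of rounds that an instance needs cannot be usefully estimated in polynomial time. Apart from constants in the exponents, both statements survive the addition of stable set cuts, boolean quadric cuts, or the semidefinite constraint of Lov\'asz and Schrijver.

The results concern the exact relaxations. Our reductions use points with exponentially many bits, and they do not settle the complexity when constraints may be violated by a small tolerance. For the $\LS_+$-rank we prove hardness but no matching upper bound, and for pure 0/1 programs we do not know whether the factor $n^{1/2-\eps}$ can be raised to $n^{1-\eps}$. Our constructions also do not cover the Lasserre hierarchy, or the stable set problem, where $P$ is the unit cube and the conflict graph is the whole input.

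\begin{thebibliography}{99}
\small

\bibitem{AM} A. Atserias and M. M\"uller. Automating resolution is NP-hard. \emph{J. ACM}, 67(5), 2020.

\bibitem{AT} Y. H. Au and L. Tun\c cel. Stable set polytopes with high lift-and-project ranks for the Lov\'asz--Schrijver SDP operator. arXiv:2303.08971, 2023.

\bibitem{Balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89:3--44, 1998.

\bibitem{BCC} E. Balas, S. Ceria, and G. Cornu\'ejols. A lift-and-project cutting plane algorithm for mixed 0--1 programs. \emph{Math. Program.}, 58:295--324, 1993.

\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem{Berkholz} C. Berkholz. On the complexity of finding narrow proofs. In \emph{Proc. FOCS}, 2012. arXiv:1204.0775.

\bibitem{Bonami} P. Bonami. On optimizing over lift-and-project closures. \emph{Math. Program. Comput.}, 4:151--179, 2012.

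\bibitem{BGHMP} J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. \emph{Theory Comput.}, 2:65--90, 2006.

\bibitem{CL} A. Caprara and A. N. Letchford. On the separation of split cuts and related inequalities. \emph{Math. Program.}, 94:279--294, 2003.

\bibitem{Chan} S. M. Chan. Just a pebble game. In \emph{Proc. CCC}, 2013.

\bibitem{CD} W. Cook and S. Dash. On the matrix-cut rank of polyhedra. \emph{Math. Oper. Res.}, 26:19--30, 2001.

\bibitem{DLZ} A. Del Pia, J. Linderoth, and H. Zhu. Relaxations and cutting planes for linear programs with complementarity constraints. arXiv:2208.01244, 2022.

\bibitem{Eisenbrand} F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. \emph{Combinatorica}, 19:297--300, 1999.

\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 62(2), 2015.

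\bibitem{GT} M. X. Goemans and L. Tun\c cel. When does the positive semidefiniteness constraint help in lifting procedures? \emph{Math. Oper. Res.}, 26:796--815, 2001.

\bibitem{Grigoriev} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 10:139--154, 2001.

\bibitem{HS} F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. \emph{J. ACM}, 13:533--546, 1966.

\bibitem{Jeroslow} R. G. Jeroslow. Cutting-planes for complementarity constraints. \emph{SIAM J. Control Optim.}, 16:56--62, 1978.

\bibitem{KP} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In \emph{Proc. IPCO}, 2011. arXiv:1011.3597.

\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{Laurent} M. Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Math. Oper. Res.}, 28:470--496, 2003.

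\bibitem{LS} L. Lov\'asz and A. Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM J. Optim.}, 1:166--190, 1991.

\bibitem{NRT} T. T. Nguyen, J.-P. P. Richard, and M. Tawarmalani. Convexification techniques for linear complementarity constraints. \emph{J. Global Optim.}, 80:249--286, 2021.

\bibitem{Savitch} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.}, 4:177--192, 1970.

\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3:411--430, 1990.

\bibitem{Sheshadri} K. Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471, 2026.

\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50:132--150, 1995.

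\end{thebibliography}

\end{document}
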